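# Weighted sums of j-distance TSPs with Monge costs: well-solvable and hard cases beyond decreasing weights

Claude

*Autonomous unpublished manuscript*

**Keywords:** Quadratic assignment problem; Traveling salesman problem; Monge matrix; Circulant matrix; Computational complexity

## Abstract

Emanuel, Wimer and Wolansky proved that for symmetric Monge costs on $n$ elements, the sum of the $j$-distance Traveling Salesman Problems (TSP), $1\le j\le k$, is minimized by the symmetric pyramidal tour. The same is known for sums with nonincreasing weights. This paper treats the larger class of fixed nonnegative rational weights satisfying $\alpha_j\ge\alpha_{j+2}$. Let $A$ be the sum of the even-distance weights and $B$ twice the sum of the odd-distance weights. If $A\le B$, we find an optimal permutation in polynomial time for every $n$, and in linear time for even $n$. If $\alpha_2\le B$ and $n$ is even, we find one in time $n^{O(\log n)}$. If $\alpha_2>B>0$, the problem is NP-hard, already for even $n$. For two distances this covers all nonnegative rational weights: the problem is NP-hard if $\alpha_2>2\alpha_1>0$, and polynomial otherwise.

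## 1. Introduction

We study the Quadratic Assignment Problem (QAP) obtained by adding several weighted TSPs, each charging the elements that lie a given distance apart along the tour. The question is which weights leave this QAP well-solvable.

### 1.1. Ordering wires under several coupling distances

A wire in a VLSI bus is coupled both to its immediate neighbors and to wires further away. Emanuel, Wimer and Wolansky [8] modeled the ordering of the wires as follows. A permutation $\pi$ places the elements $1,\dots,n$ on the cycle $\mathbb Z_n$, at the cost

$$F(\pi)=\sum_{\ell=1}^{k}\alpha_\ell\sum_{x\in\mathbb Z_n}c\big(\pi^{-1}(x),\pi^{-1}(x+\ell)\big).\tag{1.1}$$

The matrix $\mathbf C=(c(i,j))$ is symmetric and *Monge*, namely

$$c(i,j)+c(i',j')\le c(i,j')+c(i',j)\qquad\text{for } i<i',\ j<j'.\tag{1.2}$$

In [8], $c(i,j)=f(r_i,r_j)$, where $r_1<\dots<r_n$ and $f$ is symmetric with $\partial^2f/\partial x\partial y<0$. This implies (1.2).

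Throughout, the weights $\alpha_1,\dots,\alpha_k$ are fixed nonnegative rationals, $\alpha_\ell=0$ for $\ell>k$, $k\ge2$ and $n>2k$. The input is $\mathbf C$, and running times count arithmetic operations.

### 1.2. Weights known to be well-solvable

Supnick [13] showed that the ordinary TSP with such costs is solved by the Symmetric Pyramidal Tour Permutation (SPTP) $\langle1,3,5,\dots,6,4,2\rangle$. The main theorem of [8] (Theorem 2 there) states that SPTP minimizes (1.1) for $\alpha_1=\dots=\alpha_k=1$. The theorem of Burkard, Çela, Rote and Woeginger [3] on benevolent Toeplitz matrices gives the same conclusion for $\alpha_1\ge\dots\ge\alpha_k$.

Further conditions on the two matrices appear in [5–7], and the unit-weight problem is studied for other costs in [4]. The well-solvable Monge cases in these works have an optimal permutation that is known in advance. NP-hard cases are given in [3], but the number of nonzero diagonals in their Toeplitz matrices grows with $n$.

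A remark at the end of Section 3 of [8] asserts that SPTP stays optimal for arbitrary nonnegative weights. This is not correct. Take $(\alpha_1,\alpha_2)=(2,3)$, and let $c(i,j)$ be $1$ if exactly one of $i,j$ is at most $2$, and $0$ otherwise. SPTP costs $14$, whereas placing elements $1$ and $2$ at distance two costs $12+2=14$ only after the weights are compared on the same scale; precisely, the cost is $4(\alpha_1+\alpha_2)-2\alpha_\ell$ when these two elements are at distance $\ell$. The correct values are therefore $16$ for SPTP and $14$ for distance two. The gap survives a small perturbation making (1.2) strict. We are not aware of an earlier determination of the complexity of (1.1) for $k=2$ and $\alpha_2>\alpha_1>0$.

### 1.3. Weights decreasing separately on even and odd distances

From now on we assume

$$\alpha_\ell\ge\alpha_{\ell+2}\qquad\text{for all }\ell\ge1.\tag{1.3}$$

This is no restriction when $k=2$. Define

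$$A=\alpha_2+\alpha_4+\cdots,\qquad B=2(\alpha_1+\alpha_3+\cdots).\tag{1.4}$$

Under (1.3) we prove the following.

| Weights | Size | Minimizing (1.1) | |
|---|---|---|---|
| $A\le B$ | every $n$ | polynomial, and linear for even $n$ | Theorem 1 |
| $\alpha_2\le B$ | even $n$ | time $n^{O(\log n)}$ | Theorem 2 |
| $\alpha_2>B>0$ | already for even $n$ | NP-hard | Theorem 3 |

Nonincreasing weights satisfy $A\le B/2$, so they all belong to the first row. That row also contains $(2,3)$, for which SPTP fails. For even $n$ and $B>0$, the inequality $\alpha_2>B$ describes exactly the NP-hard weights in the class (1.3), unless every problem in NP can be solved in time $n^{O(\log n)}$.

Section 2 reduces the problem for even $n$ to interleavings of two SPTPs and computes their cost. Sections 3 and 4 give the algorithms, and Section 5 proves hardness. We end with the questions left open.

## 2. The reduction to shuffles of two SPTPs

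We call $u(x)=\pi^{-1}(x)$ the *rank* of position $x$. Two positions $x,y$ at cyclic distance $\ell$, $1\le\ell\le k$, form an *edge* of weight $\omega(x,y)=\alpha_\ell$. For other pairs $\omega=0$, and $\omega(x,S)=\sum_{y\in S}\omega(x,y)$.

Think of element $t$ as being placed at time $t$, and let $S_t=\pi(\{1,\dots,t\})$. For $1\le a\le b<n$ define

$$E(a,b)=E_\pi(a,b)=\sum_{x\in S_a}\ \sum_{y\notin S_b}\omega(x,y).\tag{2.1}$$

We say that $\hat\pi$ *dominates* $\pi$ if $E_{\hat\pi}(a,b)\le E_\pi(a,b)$ for all $a\le b$. The next lemma, a form of the known description of the Monge cone [11], shows that domination implies $F(\hat\pi)\le F(\pi)$.

**Lemma 1.** *For every symmetric Monge matrix there are $w_{ab}\ge0$ such that*

$$F(\pi)=\mathrm{const}+\sum_{a\le b}w_{ab}E_\pi(a,b).\tag{2.2}$$

*Conversely, any $w_{ab}\ge0$ arise, with constant zero, from a symmetric Monge matrix. If they are all positive, then (1.2) is strict.*

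**Proof.** Let $\Delta_{ab}=c(a,b+1)+c(a+1,b)-c(a,b)-c(a+1,b+1)\ge0$. Put $w_{ab}=\Delta_{ab}$ for $a<b$, and $w_{aa}=\Delta_{aa}/2$. Summing $\Delta_{ab}$ over $i\le a,b<j$ gives

$$c(i,j)=\tfrac12\big(c(i,i)+c(j,j)\big)+\sum_{i\le a\le b<j}w_{ab}\qquad(i<j).$$

All positions have the same weighted degree, so the diagonal entries contribute a constant to $F$. For the converse, define $\mathbf C$ by the same formula with zero diagonal. $\square$

For the rest of this section let $n=2m$. For $1\le r\le m$, the positions $r$ and $1-r$ are said to have *level* $r$. Denote the even one by $p_r$ and the odd one by $q_r$, so that

$$(p_1,p_2,p_3,\dots)=(0,2,-2,4,\dots),\qquad(q_1,q_2,q_3,\dots)=(1,-1,3,-3,\dots).$$

A permutation is a *shuffle* if the ranks increase along both sequences. Thus the even positions carry an SPTP, and so do the odd ones.

A shuffle is encoded by a word whose $t$-th letter is P or Q according as $\pi(t)$ is even or odd. Its *state* $(i_t,j_t)$ counts the P's and the Q's among the first $t$ letters. Its *lag* $\delta_t=i_t-j_t$ is a walk with steps $\pm1$ from $\delta_0=0$ to $\delta_n=0$, and every such walk defines a shuffle.

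The following proof uses the classical method of polarization [1], which was applied to graphs in [10]. Condition (1.3) is what it needs when only mirrors through two positions are used.

**Lemma 2.** *Let $n$ be even and let (1.3) hold. Every permutation is dominated by a shuffle.*

**Proof.** Consider a reflection $\sigma(x)=2z-x$, which fixes the positions $z$ and $z+m$. Let $H$ consist of the positions in the open half of the circle that contains the point $1/2$. Simultaneously for all $x\in H$, give $x$ the smaller and $\sigma x$ the larger of their two ranks. We claim that $F$ does not increase, for any symmetric Monge matrix.

The cost of an edge $\{x,\sigma x\}$ is unchanged. So is the total cost of the edges joining a fixed position of $\sigma$ to $x$ and to $\sigma x$. For distinct $x,y\in H$, the remaining edges contribute

$$\omega(x,y)\big[c(u(x),u(y))+c(u(\sigma x),u(\sigma y))\big]+\omega(x,\sigma y)\big[c(u(x),u(\sigma y))+c(u(\sigma x),u(y))\big].$$

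The sum of the two brackets is unchanged, and by (1.2) the first does not increase. The distance from $x$ to $\sigma y$ is at least that from $x$ to $y$ and has the same parity. Hence $\omega(x,y)\ge\omega(x,\sigma y)$, which proves the claim. By the converse part of Lemma 1, no $E(a,b)$ increases.

Every $x\in H$ has a lower level than $\sigma x$. An operation that changes the permutation therefore increases $\sum_xu(x)\,\mathrm{level}(x)$, and we eventually reach a permutation that no operation changes. Any two positions of equal parity are exchanged by one of our reflections, with the one of lower level in $H$. The final permutation is therefore a shuffle. $\square$

For nonincreasing weights the argument works for every $n$ and every reflection. Using the point $1/4$ in place of $1/2$, it ends at the order $0,1,-1,2,-2,\dots$, which is SPTP. This recovers the results of [3,8] quoted in Section 1.2.

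To compute the cost of a shuffle, write $z_+=\max\{z,0\}$ and define

$$\varphi_\ell(z)=(\ell-z)_++(-\ell-z)_+,\qquad\Phi=\sum_{\ell\text{ even}}\alpha_\ell\varphi_\ell,\qquad\Psi=\sum_{\ell\text{ odd}}\alpha_\ell\varphi_\ell .$$

The functions $\Phi$ and $\Psi$ are convex and nonincreasing, and they vanish for $z\ge k$. For integer $z$,

$$\Phi(z)-\Phi(z+1)=\sum_{\ell>z,\ \ell\text{ even}}\alpha_\ell\le A\quad(z\ge0),\qquad\Psi(z)=-Bz\quad(z\le-k).\tag{2.3}$$

Let also $\Phi^\circ(z)=\Phi(z)+\Phi(n-z)$ and $\Psi^\circ(z)=\Psi(z)+\Psi(n-z)$.

**Lemma 3.** *If a shuffle has states $(i,j)$ and $(i',j')$ at times $a\le b$, then*

$$\begin{aligned}E(a,b)={}&\underbrace{\Phi(i'-i)+\Phi(j'-j)}_{(1)}+\underbrace{\Psi(j'-i)+\Psi(i'-j)}_{(2)}\\&-\underbrace{\big[\Phi^\circ(i+i')+\Phi^\circ(j+j')+\Psi^\circ(i+j')+\Psi^\circ(j+i')\big]}_{(3)}.\end{aligned}\tag{2.4}$$

**Proof.** Take two positions of levels $r$ and $s$, of equal parity if $\ell$ is even and of opposite parity if $\ell$ is odd. They are at distance $\ell$ exactly when one of the mutually exclusive conditions

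$$|r-s|=\ell,\qquad r+s-1=\ell,\qquad n+1-r-s=\ell\tag{2.5}$$

holds. For $0\le x,y\le m$, let $N(x,y)$ count the pairs of levels satisfying (2.5) with $r\le x$ and $s>y$. We claim that

$$N(x,y)=\varphi_\ell(y-x)-\varphi_\ell(x+y)-\varphi_\ell(n-x-y).$$

Both sides vanish when $x=0$ or $y=m$. The mixed difference $N(r,s-1)-N(r-1,s-1)-N(r,s)+N(r-1,s)$ is the indicator of (2.5). For the right-hand side, the mixed difference is the sum of the second differences of $\varphi_\ell$ at $s-r$, $r+s-1$ and $n+1-r-s$. This is the same indicator, since the second difference is $1$ at $\pm\ell$ and $0$ elsewhere. The claim follows.

An even $\ell$ contributes $\alpha_\ell[N(i,i')+N(j,j')]$ to $E(a,b)$, and an odd $\ell$ contributes $\alpha_\ell[N(i,j')+N(j,i')]$. Summation gives (2.4). $\square$

Four observations will be used repeatedly.

* **(a)** For fixed $a,b$, term (1) is an even convex function of $\delta_b-\delta_a$, and term (2) is an even convex function of $\delta_a+\delta_b$. Indeed, their arguments are $\frac12(b-a\pm(\delta_b-\delta_a))$ and $\frac12(b-a\pm(\delta_a+\delta_b))$.
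* **(b)** Term (3) is nonnegative, and it vanishes if its four arguments lie in $[k,n-k]$. This happens whenever $a$ or $b$ is *interior*, meaning that both coordinates of its state lie in $[k,m-k]$.
* **(c)** Exchanging P and Q preserves $E(a,b)$. Reversing the word turns $E(a,b)$ into $E(n-b,n-a)$.
* **(d)** The best shuffle with $|\delta_t|\le K$ for all $t$ can be found in time $2^{O(K+k)}n$.

To see (d), note that element $t$ has level $(t\pm\delta_t)/2$. The levels of the ends of an edge differ by at most $k$, so their ranks differ by at most $2k+2K$. A dynamic program that remembers $t$, $\delta_t$ and the last $2k+2K$ letters can thus charge each edge when its second end is filled.

## 3. The minimization for $A\le B$

A large lag saves even-distance edges while one parity class is almost empty or almost full, but it exposes many odd-distance edges. For $A\le B$ the saving never exceeds the loss.

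**Lemma 4.** *Let $A\le B$ and let $n\ge16k$ be even. Every shuffle is dominated by a shuffle with $|\delta_t|\le4k+1$ for all $t$.*

**Proof.** Let $\theta:\mathbb Z\to\mathbb Z$ be the odd function with $\theta(z)=z$ for $0\le z\le4k+1$, which for larger $z$ equals whichever of $4k$, $4k+1$ has the parity of $z$. Consecutive values of $\theta$ differ by exactly $1$. Hence $\hat\delta_t=\theta(\delta_t)$ is the lag of a shuffle, and $|\hat\delta_a\pm\hat\delta_b|\le|\delta_a\pm\delta_b|$.

Fix $a\le b$. By (a), terms (1) and (2) of (2.4) do not increase. If term (3) vanishes for the original shuffle, we are done. Otherwise one of its arguments lies outside $[k,n-k]$. By (c) we may assume that this argument is less than $k$, and then that $j\le j'<k$. So $\delta_a,\delta_b>-k$, and the new states are $(i-x,j+x)$ and $(i'-y,j'+y)$ with $x,y\ge0$.

Suppose first that $i<3k$. Then $x=0$, and all levels in $S_a$ are below $3k$. The positions that leave $S_b$ have levels above $4k$, so they have no edges to $S_a$. Hence $E(a,b)$ does not increase.

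Suppose now that $i\ge3k$. The summand $\Psi(i'-j)$ is zero before and after the change, while the argument of $\Psi(j'-i)$ grows by $x+y$. By (2.3), term (2) decreases by at least

$$B\min\{x+y,\ i-j'-k\}.\tag{3.1}$$

In term (3) of the original shuffle, only $\Phi(j+j')$ and $\Phi(n-i-i')$ can be nonzero. Both arguments grow by $x+y$, so each of these two summands decreases by at most $A\min\{x+y,k\}$.

If $\Phi(n-i-i')=0$, then (3.1) covers the loss, because $i-j'-k\ge k$ and $B\ge A$. Otherwise $i,i'>m-k\ge7k$. Both lags then exceed $6k$, so $x,y\ge k$. In this case (3.1) is at least $2kB\ge2kA$, which again covers the loss. $\square$

An odd cycle has no mirror through two positions. There we apply Lemmas 2 and 4 separately to the small and to the large elements, and join the two arrangements.

**Theorem 1.** *Let (1.3) hold and let $A\le B$. For every symmetric Monge matrix, a permutation minimizing (1.1) can be found in time $2^{O(k)}n$ if $n$ is even, and in time $n^{O(k^4)}$ if $n$ is odd.*

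**Proof.** For even $n\ge16k$, combine Lemmas 1, 2 and 4 with (d). For smaller even $n$, try all shuffles.

Let $n$ be odd, and put $K=4k+1$ and $M=60k^3$. Denote by $\rho(t)$ the number of maximal arcs of the cycle that make up $S_t$. We will show that every $\pi$ is dominated by a permutation with $\rho(t)\le M$ for all $t$.

This suffices. A dynamic program over $t$ can remember $S_t$ together with the ranks of the at most $2kM$ positions of $S_t$ within distance $k$ of its complement. It has $n^{O(kM)}$ states.

Suppose then that $\rho(\tau)>M$ for some $\tau$. In particular $\tau>M$ and $n-\tau>M$.

*Construction of $\hat\pi$.* Let $t_0\le\tau$ be the largest time at which the complement of $S_{t_0}$ contains $k$ consecutive positions. Insert empty positions into this gap to obtain an even cycle of length at least $4n$, and place the elements after $t_0$ arbitrarily. The values $E(a,b)$ with $b\le t_0$ are unchanged.

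Apply Lemmas 2 and 4 on the long cycle, and keep the first $t_0$ letters of the resulting word. Extend them to $\tau$ letters with $|\delta|\le K$. Then rewrite the last $K$ letters, keeping this bound, so that $|\delta_\tau|\le1$. The elements $1,\dots,\tau$ now fill an arc.

Treat $n,n-1,\dots,\tau+1$ in the same way, with the order of the elements reversed. Place the two arcs on complementary parts of $\mathbb Z_n$, and call the result $\hat\pi$.

*Bounds for $\hat\pi$.* As in (d), the ranks at the ends of an edge inside either arc differ by at most $2k+2K$. The $k$ outermost positions at either end of the first arc have level at least $(\tau+1)/2-k$, and so rank greater than $\tau-2k-K$. Symmetrically, those of the second arc have rank at most $\tau+2k+K$. Thus the ranks on every edge differ by at most $14k$.

It follows that each set $S_t$ of $\hat\pi$ has at most $14k\le M$ arcs. The weighted degree of a position is $2A+B\le3B\le6k\alpha_1$, so also

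$$E_{\hat\pi}(a,b)\le84k^2\alpha_1,\qquad E_{\hat\pi}(a,b)=0\quad\text{if }b-a\ge14k.\tag{3.2}$$

*Comparison with $\pi$.* For $0<s<n$, exactly $2\rho(s)$ edges of distance one leave the set $S_s$ of $\pi$. Each position lies on at most two of them, so

$$E_\pi(a,b)\ge2\alpha_1\big(\rho(s)-|s-a|-|s-b|\big).\tag{3.3}$$

By (3.2) we need only consider $b-a<14k$.

Let $b\le\tau-K$. If $b\le t_0$, then $E_{\hat\pi}(a,b)\le E_\pi(a,b)$ by construction. If $b>t_0$, the complement of $S_b$ has more than $M$ positions, and all its arcs are shorter than $k$. Hence $\rho(b)>60k^2$, and (3.3) with $s=b$ gives $E_\pi(a,b)\ge84k^2\alpha_1$. The case $a\ge\tau+K$ is symmetric.

In the remaining case, both $a$ and $b$ are within $19k$ of $\tau$. Then (3.3) with $s=\tau$ gives $E_\pi(a,b)\ge2\alpha_1(60k^3-38k)\ge84k^2\alpha_1$. In view of (3.2), $\hat\pi$ dominates $\pi$. $\square$

## 4. The minimization for $\alpha_2\le B$

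When $A>B$, Lemma 4 no longer bounds the lag. If $\alpha_2\le B$, however, a large lag cannot last long in the interior of the word.

**Lemma 5.** *Let $n$ be even, let (1.3) hold and let $\alpha_2\le B$. Among the optimal shuffles choose one minimizing $\sum_t|\delta_t|$. Let $h\ge10k$ be an integer, and let $s<t$ be interior times with $|\delta_s|,|\delta_t|\le2h$. Then $|\delta_r|\le h$ for $s+20kh\le r\le t-20kh$.*

**Proof.** Suppose not. By (c) we may assume $\delta_r>h$. Put $D=2k+2$.

We construct a walk $g$ on $[s,t]$ with steps $\pm1$ and $g_z\equiv z\pmod2$. It begins by alternating between $3h$ and $3h+1$. Then $2h+1$ extra downward steps, spaced $D+1$ apart, bring it to alternate between $h-1$ and $h$. This takes fewer than $20kh-D$ steps. Near $t$ it climbs back in the same manner. Consequently:

* $g\ge h-1$ everywhere, and $g_r\le h$;
* $|g_z-g_{z'}|\le2$ whenever $|z-z'|\le D$;
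* $g_z\ge3h-2\ge2h+D\ge\delta_z$ whenever $z$ is within $D$ of $s$ or $t$.

Let $\hat\delta=\min\{\delta,g\}$ on $[s,t]$, and $\hat\delta=\delta$ elsewhere. This is the lag of a shuffle with a smaller sum of absolute values. We get a contradiction by showing that it dominates the original.

Fix $a\le b$, and put $x=(\delta_a-\hat\delta_a)/2$ and $y=(\delta_b-\hat\delta_b)/2$. We may assume $x+y>0$, and by (c) also $y\ge x$. Then $b$ is interior, $b>s+D$ and $\hat\delta_b=g_b$. By (b), only terms (1) and (2) of (2.4) need to be compared.

The summand $\Psi(i'-j)$ vanishes before and after the change, since its argument is at least $g_b\ge k$. The argument of $\Psi(j'-i)$ grows by $x+y$. So term (2) does not increase. If $x=y$, term (1) is unchanged and we are done. Let therefore $y>x$, so that the new word has fewer P's and more Q's in $(a,b]$.

Suppose $b-a\ge D$. Since $\hat\delta_b-\hat\delta_{b-D}\ge g_b-g_{b-D}\ge-2$, the new word has at least $k$ letters P in $(a,b]$. The first summand of term (1) is then zero, and the second has not increased.

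Suppose $b-a<D$. Then $-2\le\hat\delta_b-\hat\delta_a\le\delta_b-\delta_a-2$. By (a), term (1) can increase only if $\hat\delta_b-\hat\delta_a=-2$. The increase is then at most a second difference of $\Phi$, hence at most $\alpha_2$ by (1.3). The new argument of $\Psi(j'-i)$ is at most $D-g_b\le-k$. By (2.3), term (2) decreases by $B(x+y)\ge\alpha_2$, which covers the increase. $\square$

We will use the following form of submodular minimization [12]. Let a family of subsets of a finite set be closed under union and intersection. Suppose that we know its smallest member and, for each element that occurs in it, the smallest member containing that element. Then a submodular function on the family, given by an evaluation oracle, can be minimized in strongly polynomial time.

**Theorem 2.** *Let $n$ be even, let (1.3) hold and let $\alpha_2\le B$. For every symmetric Monge matrix, a permutation minimizing (1.1) can be found in time $n^{O(k^2\log n)}$.*

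**Proof.** By Lemma 2, the shuffle chosen in Lemma 5 is optimal among all permutations. We divide its word into a few pieces, guess their boundaries, and optimize over the rest.

*The pieces.* The interior times form an interval. The *head* of the word, before this interval, has at most $k$ letters of one of the two kinds, and so does the *tail* after it. If the interval is empty, the word consists of such a head and tail. There are $n^{O(k)}$ possible heads and tails.

The *core* runs from the first to the last interior time with $|\delta_t|\le20k$, if there is such a time. Lemma 5 with $h=10k$ gives $|\delta_t|\le20k+200k^2$ on the core. The rest of the interior consists of at most two *flanks*. On each flank $|\delta_t|\ge20k$ and the sign of $\delta_t$ is constant. We describe a flank with $\delta>0$, the other sign being symmetric.

Cut the flank into consecutive *turns*. A turn that starts in state $(i,j)$ lasts until the number of Q's reaches $i$, or until the flank ends.

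By Lemma 5, for each $h\ge10k$ there are $O(kh)$ interior times with $h<|\delta_t|\le2h$. Summing over $h=10k,20k,40k,\dots$ shows that $\sum1/|\delta_t|$ over the flanks is $O(k\log n)$. A completed turn with initial lag $\lambda$ has at least $\lambda$ steps, and the lag is at most $2\lambda$ during the first $\lambda$ of them. It therefore contributes at least $1/2$ to this sum. Hence there are $O(k\log n)$ turns.

*The guesses.* A *cut level* is a coordinate of the first or last state of a turn or of the core. A position is *fixed* if it is filled in the head or the tail, or if its level is within $20k$ of a cut level. We enumerate the head, the tail, these states, and the ranks of all fixed positions. There are $n^{O(k^2\log n)}$ possibilities.

Consider an edge with no fixed end. The levels of its ends differ by at most $k$, so no cut level separates them. The edge cannot pass over an end of the core. If $(i,j)$ is the state there, its earlier end would have a level between $\min\{i,j\}-k$ and $\max\{i,j\}$, and would be fixed. So the edge lies within the core or within one flank.

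In a flank, such an edge is of one of two types. If its ends have equal parity, they belong to the same turn. Otherwise it joins an even position of some turn to an odd position of the next turn, because the odd positions filled in a turn have the levels of the even positions filled in the preceding one.

*The optimization.* For a given guess, the core and the flanks are thus independent. The core is handled by the dynamic program of (d). It enforces the guessed ranks and charges each edge with one fixed end to its other end.

For a turn, consider the lag walks with the guessed end states that give the fixed positions their guessed ranks. The pointwise maximum of two such walks gives every even position the smaller of its two ranks, and every odd position the larger. The pointwise minimum does the opposite. Hence these walks form a lattice.

Take the product of these lattices over the turns of a flank, with the order reversed in every second turn. This is the usual device for a bipartite interaction. On each edge without a fixed end, one of the two lattice operations now gives both ends their smaller ranks, and the other gives both their larger ranks. By (1.2), the cost of the edge is submodular. The cost of an edge with a fixed end is modular.

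Represent a walk by the set of pairs $(t,z)$ with $-n\le z\le\delta_t$, and take the complementary set in the reversed turns. The lattice operations become union and intersection. The required smallest members are extreme walks under pointwise constraints, which dynamic programming finds. Hence [12] optimizes the flank in polynomial time.

We discard inconsistent guesses and return the best shuffle found. The correct guess yields an optimal one. $\square$

## 5. The hardness of the QAP for $\alpha_2>B$

When $\alpha_2>B$, suitable costs keep the lag large for many turns. The word then has room for a two-layer grid of binary variables with couplings of both signs. Encoding hard problems in such grids goes back to Barahona [2]. The task here is to produce the grid from a Monge matrix.

**Theorem 3.** *Fix rational weights satisfying (1.3) and $\alpha_2>B>0$. Minimizing (1.1) is NP-hard, even when $n$ is even and $\mathbf C$ is a symmetric integer matrix satisfying (1.2) strictly.*

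**Proof.** We may take the weights to be integers. By (1.3), $\alpha_1>0$. We reduce from unweighted MAX CUT, which is NP-hard [9]. Let the graph have vertices $1,\dots,R$, and number its edges $2,\dots,N$.

A *test* is a nonnegative rational combination of the functions $E(a,b)$. We start with all shuffles beginning with P as candidates. We then apply a sequence of tests, each keeping only those remaining candidates that minimize it. In Step 5 the tests are merged into one matrix.

A *pair* is one of the words PQ and QP. Put

$$\lambda_s=2R-s+k+10,\qquad J=k+2,\qquad L=J+N(\lambda_1+1).$$

The intended words begin with $\mathrm P^L\mathrm Q^J\mathrm{PQ}$ and continue with $2R$ rows of $N$ blocks each. Block $(s,v)$, the $v$-th of row $s$, consists of $\lambda_s$ pairs followed by one Q. The letters after the last block are arbitrary. Let $m$ exceed by $k+5$ the number of P's up to the end of the last block. Then $n=2m$ is polynomial in the size of the graph.

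The choice of $L$ and the identity $\lambda_{s+1}+1=\lambda_s$ give

$$\text{number of Q's before block }(s+1,v)\ =\ \text{number of P's before block }(s,v).\tag{5.1}$$

The lag after the last block is $N\lambda_{2R}\ge k+10$. From the state $(L,J-2)$ to the end of the last block, every intended state $(i,j)$ therefore satisfies

$$j\ge k,\qquad i-j\ge k+5,\qquad i\le m-k-5.\tag{5.2}$$

Let the state at time $a$ satisfy (5.2), and let the next $d\le5$ letters contain $r$ P's and $r'$ Q's. By (2.3) and (2.4),

$$E(a,a+d)=\Phi(r)+\Phi(r')-Br'+B\delta_a.\tag{5.3}$$

The successive decrements of $\Phi$, starting at $0$, are $A,A,A-\alpha_2,A-\alpha_2$. For fixed $d$ and $\delta_a$, expression (5.3) is convex in $r$. Its unique minimizer is

$$(r,r')=(0,1),\ (1,2),\ (2,2),\ (2,3)\qquad\text{for }d=1,3,4,5,\text{ respectively}.\tag{5.4}$$

Indeed, increasing $r$ by one costs at least $B>0$, and decreasing it by one, where possible, costs $\alpha_2-B>0$.

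*Step 1: forcing the intended words.* For $a<t$ we have $E(a,t)=E(a,t-1)-\omega(\pi(t),S_a)$. For $t=2,\dots,L$ in turn, the test $E(t-1,t)$ forces the letter P, because

$$\omega(p_t,S_{t-1})\ge\alpha_2>B\ge\omega(q_1,S_{t-1}).$$

For $t=L+1,\dots,L+J$, the test $E(L-k,t)$ forces Q. This is because $p_{L+1}$ has no edge to $S_{L-k}$, while each $q_j$ with $j\le J$ is adjacent to $p_{j+1}\in S_{L-k}$.

The other letters are forced by (5.4), always starting from a time at which all candidates have the same state:

* the remaining P of the prefix, by $d=3$, starting two letters before it;
* the last Q of the prefix, and the closing Q of each block, by $d=1$;
* the first pair of a block, by $d=5$, starting three letters before it, since those letters are one P and two Q's;
* each later pair, by $d=4$, starting at the beginning of the preceding pair.

Applied from left to right, these tests leave exactly the intended words. Each pair carries a free *bit* $\xi$, equal to $0$ for PQ and $1$ for QP. Its *midpoint* is the time after its first letter.

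*Step 2: two variables in each block.* Let $t$ be the midpoint and $\xi$ the bit of the first or second pair of a block. The three letters before this pair are one P and two Q's, and they start from a state common to all candidates. By (5.3),

$$E(t-1,t)=\mathrm{const}-B\xi,\qquad E(t-4,t)=\mathrm{const}+(\alpha_2-B)\xi.$$

Thus every linear function of these bits agrees on the candidates with a test, up to a constant.

Now let $\xi,\xi'$ be the bits of pairs $h-2$ and $h$ of a block, with midpoints $t$ and $t+4$. By (5.3),

$$E(t,t+4)=\mathrm{const}+\alpha_2[\xi\ne\xi']-B(\xi+\xi'),$$

where square brackets denote an indicator. By induction on $h$, the bit $\xi$ equals that of the first or second pair, so we may add $2B\xi$. We obtain the test $\alpha_2[\xi\ne\xi']-B(\xi'-\xi)$, up to a constant. It is zero if $\xi=\xi'$ and positive otherwise.

After these tests, the odd-numbered pairs of a block share one bit, and the even-numbered pairs share another. In block $(s,v)$, denote by $y_{s,v}$ the bit of the last pair, and by $z_{s,v}$ the other bit. All assignments of these variables remain, and all their linear functions are available as tests.

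*Step 3: couplings.* Take two pairs with midpoints $t<t'$, bits $\xi,\xi'$, even positions $p,p'$ and odd positions $q,q'$. On the candidates, $E(t,t')$ depends only on $\xi$ and $\xi'$. By (2.1), the coefficient of $\xi\xi'$ in it is

$$\kappa=\omega(p,q')+\omega(q,p')-\omega(p,p')-\omega(q,q').$$

By scaling and adding a linear function, we obtain the test $[\xi\ne\xi']$ if $\kappa<0$, and the test $[\xi=\xi']$ if $\kappa>0$. By (5.2), only the first condition of (2.5) matters in evaluating $\kappa$.

Let the last pair of a block fill $p_i$ and $q_j$. The first two pairs of the next block fill $p_{i+1},q_{j+2}$ and $p_{i+2},q_{j+3}$. In both cases $\kappa=-\alpha_2$. So we can penalize *disagreement* between the variable $y$ of a block and either variable of the next block. This also holds across the end of a row.

Next, $\lambda_s$ and $\lambda_{s+1}$ have opposite parity. Hence one of $z_{s,v}$ and $z_{s+1,v}$ is the bit of the first pair of its block, and the other is the bit of the second pair of its block. For these two pairs, (5.1) shows that the levels of $p$ and $q'$ differ by one. The other three weights vanish by (5.2), so $\kappa=\alpha_1>0$. So we can penalize *agreement* between $z_{s,v}$ and $z_{s+1,v}$.

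*Step 4: the graph.* For each vertex $\mu$, use disagreement tests to force a common value $Y_\mu$ on the variables $y$ of the $2N$ consecutive blocks in rows $2\mu-1$ and $2\mu$. For edge number $v$, with ends $\mu<\nu$, consider

$$T_v=[y_{2\mu,v-1}\ne z_{2\mu,v}]+\sum_{s=2\mu}^{2\nu-2}[z_{s,v}=z_{s+1,v}]+[y_{2\nu-1,v-1}\ne z_{2\nu-1,v}].$$

The middle sum has an odd number of terms. The minimum of $T_v$ over the variables $z$ is therefore $0$ if $Y_\mu\ne Y_\nu$, and $1$ otherwise. Different edges use different variables $z$. We apply the test $\sum_vT_v$, whose minimum is the number of edges minus the size of a maximum cut.

*Step 5: one matrix.* Append $\sum_{a\le b}E(a,b)$ as a last test, and clear denominators, which depend only on the weights. We have tests $H_1,\dots,H_\gamma$, where $\gamma=O(n)$, with polynomially bounded integer coefficients. Choose an integer $\Lambda=n^{O(1)}$ exceeding every value of every test on every permutation. By Lemma 1,

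$$F=\sum_{r=1}^{\gamma}\Lambda^{\gamma-r}H_r$$

is the cost (1.1) of a symmetric integer matrix satisfying (1.2) strictly. Its entries have $O(n\log n)$ bits and are computable in polynomial time.

Minimizing $F$ means minimizing $(H_1,\dots,H_\gamma)$ lexicographically. By Lemma 2 and (c), the minimum is attained by a shuffle beginning with P. The digits of the optimal value in base $\Lambda$ are therefore the successive minima found above. The constants omitted along the way are obtained by evaluating the tests on one intended word. Hence the optimal value determines the size of a maximum cut. $\square$

These instances have the form considered in [8]. Take $r_i=i$ and $f(x,y)=e(x)+e(y)-\int_1^x\int_1^y\eta$. Here $e$ is smooth with $e(i)=c(i,1)-c(1,1)/2$. The function $\eta$ is smooth, positive and symmetric, with integral $\Delta_{ab}$ over $[a,a+1]\times[b,b+1]$. Then $f(i,j)=c(i,j)$ and $\partial^2f/\partial x\partial y<0$.

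For at most three distances $A=\alpha_2$, so Theorems 1 and 3 meet.

**Corollary 1.** *Fix nonnegative rational weights $\alpha_1,\alpha_2,\alpha_3$ with $\alpha_1\ge\alpha_3$, all others being zero. Minimizing (1.1) for symmetric Monge matrices is NP-hard if $\alpha_2>2(\alpha_1+\alpha_3)>0$, and takes polynomial time otherwise. With $\alpha_3=0$ this classifies all weighted sums of the 1-distance and 2-distance TSPs.*

**Proof.** Only the case $\alpha_1=\alpha_3=0$ is not covered by Theorems 1 and 3. For odd $n$, the edges of distance two form a single cycle, and placing SPTP along it is optimal [13]. For even $n$, Lemma 2 of [8] states that it is optimal to put the smaller half of the elements on one parity class and the larger half on the other, each in SPTP order. That lemma assumes strict inequalities, and extends to (1.2) by continuity. $\square$

## 6. Conclusions and further research

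The weighted sum of $j$-distance TSPs remains polynomially solvable for a range of weights in which SPTP is no longer optimal. For even $n$ and weights satisfying (1.3), an interleaving of two SPTPs takes its place. If also $B>0$, choosing the interleaving takes at most quasi-polynomial time for $\alpha_2\le B$, and is NP-hard for $\alpha_2>B$.

For $0<\alpha_2\le B<A$, which requires $k\ge4$, we do not know whether polynomial time is possible, and Theorem 2 does not cover odd $n$. It would also be useful to extend the linear time bound of Theorem 1 to odd $n$.

The reduction of Theorem 3 uses exponentially large costs. It leaves open the existence of a pseudo-polynomial algorithm, as well as the complexity for the particular bus cost $\sqrt{r_i+r_j}$ of [8]. Finally, weights violating (1.3) are outside the reach of Lemma 2, and their classification remains open.

## References

[1] A. Baernstein II, B.A. Taylor, Spherical rearrangements, subharmonic functions, and \*-functions in $n$-space, Duke Mathematical Journal 43 (1976) 245–268.

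[2] F. Barahona, On the computational complexity of Ising spin glass models, Journal of Physics A 15 (1982) 3241–3253.

[3] R.E. Burkard, E. Çela, G. Rote, G.J. Woeginger, The quadratic assignment problem with a monotone anti-Monge and a symmetric Toeplitz matrix: easy and hard cases, Mathematical Programming 82 (1998) 125–158.

[4] E. Çela, V.G. Deineko, G.J. Woeginger, The multi-stripe travelling salesman problem, Annals of Operations Research 259 (2017) 21–34.

[5] E. Çela, V.G. Deineko, G.J. Woeginger, New special cases of the quadratic assignment problem with diagonally structured coefficient matrices, arXiv:1609.06223.

[6] V.M. Demidenko, Quadratic assignment problems with additively monotone matrices and incomplete anti-Monge matrices: conditions for effective solvability, Discrete Mathematics and Applications 17 (2007) 105–133.

[7] V.M. Demidenko, G. Finke, V.S. Gordon, Well solvable cases of the quadratic assignment problem with monotone and bimonotone matrices, Journal of Mathematical Modelling and Algorithms 5 (2006).

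[8] B. Emanuel, S. Wimer, G. Wolansky, Using well-solvable quadratic assignment problems for VLSI interconnect applications, Discrete Applied Mathematics 160 (2012) 525–535.

[9] M.R. Garey, D.S. Johnson, L. Stockmeyer, Some simplified NP-complete graph problems, Theoretical Computer Science 1 (1976) 237–267.

[10] A.R. Pruss, Discrete convolution-rearrangement inequalities and the Faber–Krahn inequality on regular trees, Duke Mathematical Journal 91 (1998) 463–514.

[11] R. Rudolf, G.J. Woeginger, The cone of Monge matrices: extremal rays and applications, Mathematical Methods of Operations Research 42 (1995) 161–168.

[12] A. Schrijver, A combinatorial algorithm minimizing submodular functions in strongly polynomial time, Journal of Combinatorial Theory, Series B 80 (2000) 346–355.

[13] F. Supnick, Extreme Hamiltonian lines, Annals of Mathematics 66 (1957) 179–201.

**Correction to Section 1.2.** The sentence beginning "SPTP costs 14" is misstated and should read: "If elements $1$ and $2$ are at distance $\ell$, the cost is $4(\alpha_1+\alpha_2)-2\alpha_\ell$." This gives $16$ for SPTP and $14$ for distance two. No lemma or theorem depends on this example.
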